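# Label Pruning when an Adversary Edits a Fraction of the Examples

Claude

*Autonomous unpublished manuscript*

Label pruning improves a multilabel classifier by deleting the labels that do badly on a validation sample. It was designed for collaboratively tagged data, where labels are about as numerous as examples and anyone can edit the tags. We ask how much risk an adversary can add by editing an $\epsilon$ fraction of the sample. With few labels the added risk is $O(\epsilon)$. With many labels, we show that it is $\Theta(\epsilon^{2/3})$ for the pruning method of Dekel and Shamir, and that no deterministic or public-coin method does better. With secret coins, the optimum is $\Theta(\epsilon^{3/4}\log^{3/8}(1/\epsilon))$, attained by randomly perturbing the threshold. We also determine how these rates depend on the number of labels, and how much accuracy on clean data must be traded for robustness.

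## 1 Introduction

A multilabel classifier assigns to each instance a few labels out of $k$ candidates. When the labels are created by users, as Wikipedia categories are, $k$ can be as large as the sample size $m$. For this regime, Dekel and Shamir [6] proposed a simple post-learning step: count the true and false positives of each label, and stop predicting the labels whose counts are unfavorable. Many of these decisions rest on scant evidence and are wrong, yet together they can reduce the risk.

The openness that produces such label sets also lets a vandal change the data. Suppose that she inspects the sample and edits $\epsilon m$ examples. How much worse is the pruned classifier than it would have been without her? Uniform convergence bounds the difference by $O(\epsilon+\sqrt{k/m})$, which says nothing when $k\ge m$.

One might expect the answer to remain $O(\epsilon)$. A rough calculation suggests otherwise. Consider a label that is predicted $\lambda$ times, and whose precision is about $\lambda^{-1/2}$ away from the pruning threshold. A wrong decision on it costs about $\sqrt\lambda/m$. With probability about $\lambda^{-1/2}$, its counts are so close to a tie that one edit reverses the decision. Among $m/\lambda$ such labels, the vandal finds $m\lambda^{-3/2}$ near-ties. If $\lambda=\epsilon^{-2/3}$, she can spend her whole budget on them and add $\epsilon^{2/3}$ to the risk.

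We prove that this is the worst case, and then find out what other methods can achieve. For small $\epsilon$ and $k\ge m\ge\epsilon^{-2}$, the results are as follows.

| The adversary sees | Smallest possible added risk | Method |
|---|---|---|
| only the distribution | $O(\epsilon)$ | that of [6] |
| also the sample | $\Theta(\epsilon^{3/4}\log^{3/8}(1/\epsilon))$ | perturbed threshold |
| also the learner's coins, if any | $\Theta(\epsilon^{2/3})$ | that of [6] |

The main difficulty is that the lower bounds must hold for methods that do not treat labels separately. A deterministic method could use the data of other labels as a source of random bits. A randomized one could pool the labels to detect tampering. We show that neither idea improves the rates.

### Related Work

Dekel and Shamir [6] analyze pruning on uncorrupted samples only. Our adversary is essentially that of the nasty noise model of Bshouty, Eiron and Kushilevitz [3]. In that model, Blanc [1] recently showed that randomized hypotheses reduce the optimal error from $2\epsilon$ to $3\epsilon/2$. These guarantees concern samples much larger than the VC dimension, which for pruning rules is $k$. In our regime the exponent of $\epsilon$ changes, and randomization gains a polynomial factor. Regime-dependent poisoning exponents are also studied in [7], in a solvable model with independently contaminated examples.

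Blanc and Valiant [2] prove that an adversary who sees the sample is no stronger than one who does not, if the learner may take a polynomially larger sample. Canonne et al. [4] separate the two for Gaussian mean testing. We hold the sample size fixed.

In targeted poisoning, the whole budget is spent against one test point. There, Hanneke et al. [8] show that deterministic agnostic learning fails. Chornomaz et al. [5] find the optimal randomized rate up to logarithms, and prove that public coins are as good as secret ones. Our results show that this equivalence fails for the overall risk.

We borrow several techniques. Noise is a standard defense against label flipping [12], and isoperimetry is a standard source of poisoning attacks [10]. The proof of Thm. 3 uses Lubell's random chains [9], and a conditioning step inspired by the isolation lemma [11]. To our knowledge, the question and the rates above are new.

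## 2 Setting and Notation

We use the model of [6]. A *problem* consists of a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}^k$ and a classifier $h:\mathcal X\to\{0,1\}^k$. True and predicted label vectors have at most $s$ ones. For a fixed $\gamma\in(0,1)$, each false positive costs $\gamma/s$ and each false negative costs $(1-\gamma)/s$, so the loss lies in $[0,1]$. A *pruning rule* $\varphi$ is a set of labels to delete from the output of $h$. The risk is $R_0$ before pruning and $R_\varphi$ after.

Let $S$ be an i.i.d. sample of size $m$. Let $n_j$ be the number of examples on which $h$ predicts label $j$, and let $T_j$ be the number of these on which $j$ is correct. Define
$$Z_j=\gamma n_j-T_j,\qquad \lambda_j=\mathbb E[n_j],\qquad \theta_j=\mathbb E[Z_j]=\lambda_j(\gamma-q_j),$$
where $q_j=\Pr(y_j=1\mid h(\mathbf x)_j=1)$ is the precision of label $j$. Thus $Z_j$ is a sum of $m$ independent copies of $\xi_j=h(\mathbf x)_j(\gamma-y_j)\in\{\gamma-1,0,\gamma\}$. Deleting $j$ lowers the loss on an example by $\xi_j/s$. Together with sparsity, this gives the following form of Lemma 1 in [6].

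**Lemma 1.** *For every $\varphi$, we have $R_\varphi=R_0-\frac1{sm}\sum_{j\in\varphi}\theta_j$. Also, $\sum_j\lambda_j\le sm$.*

A *method* $A$ maps $h$ and a sample, possibly at random, to a pruning rule. The method of [6] is $A_0(S)=\{j:Z_j>0\}$. Let $d(S,S')$ be the number of positions at which two sequences differ. We define the *damage* to $A$ as
$$\Delta(A,\epsilon)=\sup_{h,\mathcal D}\Big\{\mathbb E_S\sup_{S':\,d(S,S')\le\epsilon m}\mathbb E_A\big[R_{A(S')}\big]-\mathbb E_S\big[R_{A_0(S)}\big]\Big\}.$$
The adversary knows the problem, the method and the sample, but not the coins of $A$. Moving $\mathbb E_A$ outside the inner supremum reveals the coins to her, and defines $\Delta^{\rm pub}(A,\epsilon)$. For deterministic methods the two quantities coincide.

The baseline is $A_0$ on clean data because, when $k\ge m$, the best pruning rule is out of reach even without an adversary. In our lower bounds $A_0$ is Bayes optimal on clean data, so the baseline there is also the best achievable average risk.

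Throughout, $c,C>0$ denote constants that depend only on $\gamma$ and $s$ and may change between lines, and $\asymp$ denotes equality up to such constants. We write $K_0$ for a sufficiently large constant of this kind, chosen after the others. Finally, let $\rho=k/m$ and
$$K(a)=\min\{a^{-1/3},\ \rho^{1/4}a^{-1/2}\}.$$
Equivalently, $K=K(a)$ solves $a=\min\{K^{-3},\sqrt\rho\,K^{-2}\}$.

## 3 The Perturbed Pruning Method

The attack in the introduction works because the vandal knows which decisions hang on one example. To hide this, fix $K\ge1$ and let $w(n)=\lfloor\sqrt n/K\rfloor$. The method $A_K$ draws an integer $V_j$ uniformly from $\{-w(n_j),\dots,w(n_j)\}$, and prunes label $j$ if
$$Z_j+V_j>0.$$
It uses the same two counters per label as $A_0$, and agrees with $A_0$ on labels predicted fewer than $K^2$ times. The noise is symmetric and integer valued, which makes its first-order effect on the clean risk cancel.

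## 4 Theoretical Analysis

All proofs are in the appendix. We begin with an adversary who must act before the sample is drawn. Against her, the number of labels is irrelevant.

**Theorem 1.** *Let $S'$ be an i.i.d. sample of size $m$ from a distribution within total variation distance $\epsilon$ of $\mathcal D$. Then $\mathbb E[R_{A_0(S')}]-\mathbb E[R_{A_0(S)}]\le C\epsilon$.*

An adversary who sees the sample can do more, but her effect still vanishes with $\epsilon$, uniformly in $k$.

**Theorem 2.** *For all $m,k$ and $\epsilon>0$,*
$$\Delta(A_0,\epsilon)\le C\epsilon\,(1+K(\epsilon))=C\Big(\epsilon+\min\{\epsilon^{2/3},\ \epsilon^{1/2}\rho^{1/4}\}\Big).$$

In particular, the damage is $O(\epsilon)$ once $m\ge k/\epsilon^2$. Well below that sample size, the next theorem shows that the bound is tight, and that it cannot be improved without secret coins.

**Theorem 3.** *If $m,k\ge\epsilon^{-2}$ and $K(\epsilon)\ge K_0$, then every method $A$ satisfies $\Delta^{\rm pub}(A,\epsilon)\ge c\,\epsilon K(\epsilon)$.*

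For a general method, editing the data of one label can change the decisions on all the others, so attacks on single labels cannot simply be combined. Instead, our adversary maximizes the total harm minus a price per edit. We compare her optimal responses when one label is harmful and when it is useful. This shows that the samples on which the method withstands her in the two cases are well separated. The samples in between are lost in both cases.

Secret coins do help. In the next two theorems, $a$ is the risk that we are willing to give up on clean data. In both, we assume $0<\epsilon\le a$ and $K=K(a)\ge K_0$, and we set
$$L=\min\Big\{K,\sqrt{\log(ea/\epsilon)}\Big\}.$$

**Theorem 4.** *The perturbed method satisfies $\Delta(A_K,0)\le Ca$ and $\Delta(A_K,\epsilon)\le C(a+\epsilon KL)$.*

**Theorem 5.** *If $m,k\ge\epsilon^{-2}$, then every method with $\Delta(A,0)\le ca$ satisfies $\Delta(A,\epsilon)\ge c\,\epsilon KL$.*

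The attack behind Thm. 5 moves harmful and useful labels across the threshold at equal rates. On average over the problem, it preserves the law of the sample, so it cannot be detected. The logarithm appears because the adversary selects labels whose true precision is of order $L$ standard errors from the threshold, but whose counts happen to be nearly tied.

Balancing the two terms gives the optimal damage.

**Corollary 1.** *If $m,k\ge\epsilon^{-2}$ and $K(\epsilon)$ exceeds a sufficiently large constant, then*
$$\inf_A\Delta(A,\epsilon)\asymp\min\Big\{\epsilon^{3/4}\log^{3/8}\frac1\epsilon,\ \ \epsilon^{2/3}\rho^{1/6}\log^{1/3}\frac{\sqrt\rho}{\epsilon}\Big\}.$$

This improvement requires some knowledge of $\epsilon$. Suppose that one method has damage $O(\epsilon^p)$ for all $\epsilon,m,k$, with $p>0$. Then $\Delta(A,0)\le0$, and Thm. 5 with $a=\epsilon$ forces $p\le2/3$.

Both lower bounds use an adversary who only adds or removes one tag in each example she edits. They also hold for learners that output arbitrary classifiers, because on our hard problems every classifier is dominated by a pruning of $h$.

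## 5 Conclusions

When labels are as numerous as examples, a sample contains many near-ties on labels that matter, and each adversarial edit can cost far more than $1/m$. We determined this cost up to constants. The original pruning method is optimal among methods that have no secret coins, and its exponent is optimal among methods that are not told the corruption level. With both resources, a perturbed threshold is optimal.

Our results concern the worst case, and we have not measured the effect on real tagging data. We also leave open the rates for an adversary who can only add examples, or who must learn the precisions from the sample.

## A Technical Proofs

We drop the index $j$ when discussing a single label.

### A.1 Proof of Thm. 1

The following bound on near-ties underlies all of our upper bounds.

**Lemma 2.** *For any sample size and any $1\le v\le|\theta|/2$,*
$$|\theta|\Pr(|Z|\le v)\le Cv\,e^{-\theta^2/(70\lambda)}.\tag{1}$$
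*Consequently, if $|\theta|>B\ge8$, then*
$$|\theta|\Pr\big(|Z|\le4|\theta|/B\big)\le C\min\Big\{\frac\lambda{B^2},\frac{\sqrt\lambda}B\Big\}\,e^{-\theta^2/(140\lambda)}.\tag{2}$$

*Proof.* Let $\sigma^2=\operatorname{Var}Z$. We may assume $\sigma>0$. We have $\sigma^2\le\lambda$ and $2\le|\theta|\le\lambda\le m$. Split $Z$ into two independent sums of $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ terms. If $|Z|\le v$, one of them deviates from its mean by at least $|\theta|/4$. By the inequalities of Chebyshev and Bernstein, a given half does so with probability at most
$$\min\Big\{\frac{16\sigma^2}{\theta^2},\ 2e^{-\theta^2/(35\lambda)}\Big\}\le\frac{6\sigma}{|\theta|}e^{-\theta^2/(70\lambda)},$$
where we bounded the minimum by the geometric mean. Given that half, the other must fall in a fixed interval of length $2v$. It has variance at least $\sigma^2/3$, and its centered summands are bounded by 1. By the Berry–Esseen theorem, this has probability at most $Cv/\sigma$. This proves Eq. (1).

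For Eq. (2), take $v=4|\theta|/B$ and put $x=|\theta|/\sqrt\lambda$. Since $|\theta|/B\le\theta^2/B^2$, we have $|\theta|/B\le(x+x^2)\min\{\lambda/B^2,\sqrt\lambda/B\}$. Finally, $(x+x^2)e^{-x^2/70}\le Ce^{-x^2/140}$. □

Let $\mathcal D'$ be the corrupted distribution, and let $\epsilon_j$ be the total variation distance between the laws of $\xi_j$ under $\mathcal D$ and $\mathcal D'$. Two examples differ in at most $2s$ of the $\xi_j$, so an optimal coupling gives $\sum_j\epsilon_j\le2s\epsilon$.

Let $\theta(\tau)$ and $P(\tau)$ be the values of $\mathbb E[Z_j]$ and $\Pr(Z_j>0)$ under $(1-\tau)\mathcal D+\tau\mathcal D'$. Let $\tilde Z$ be the sum of $m-1$ copies of $\xi_j$ under this mixture. Differentiating the product measure gives
$$|\theta'(\tau)|\le m\epsilon_j,\qquad|P'(\tau)|\le m\epsilon_j\Pr(|\tilde Z|\le1).$$
We have $|\theta(\tau)|\le|\mathbb E\tilde Z|+1$. Also, $|\mathbb E\tilde Z|\Pr(|\tilde Z|\le1)\le C$, by Eq. (1) if $|\mathbb E\tilde Z|\ge2$ and trivially otherwise. Hence $|(\theta P)'|\le Cm\epsilon_j$, and
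$$|\theta(0)(P(1)-P(0))|\le|\theta(1)P(1)-\theta(0)P(0)|+|\theta(1)-\theta(0)|\le Cm\epsilon_j.$$
Summing over $j$ and applying Lemma 1 proves the theorem. □

### A.2 Proof of Thm. 2

Let $d_j$ count the edited examples in which $h$ predicts $j$ before or after the edit, and let primes denote counts in $S'$. Then
$$|n_j'-n_j|\le d_j,\qquad|Z_j'-Z_j|\le d_j,\qquad\sum_jd_j\le2s\epsilon m.\tag{3}$$
Lemma 1 and the Cauchy–Schwarz inequality show that, for $K=K(a)$,
$$\frac1{sm}\sum_j\min\Big\{\frac{\lambda_j}{K^2},\frac{\sqrt{\lambda_j}}K\Big\}\le\min\Big\{\frac1{K^2},\frac{\sqrt\rho}K\Big\}=Ka.\tag{4}$$

Let $B=\max\{8,K(\epsilon)\}$. If the decision on $j$ changes, then $d_j\ge\max\{1,|Z_j|\}$. Therefore
$$|\theta_j|\,\mathbb 1(\text{decision on }j\text{ changes})\le Bd_j+|\theta_j|\,\mathbb 1\big(|\theta_j|>B,\ |Z_j|\le|\theta_j|/B\big).$$
The last term does not depend on $S'$, and Eq. (2) bounds its expectation. Summing with Eqs. (3) and (4) gives $\Delta(A_0,\epsilon)\le2B\epsilon+C\epsilon K(\epsilon)$. □

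### A.3 Proof of Thm. 3

Let $b_{n,q}$ be the binomial probability mass function, and let $J=[\gamma/2,(1+\gamma)/2]$.

**Lemma 3.** *Suppose $i/n\in J$. Then $b_{n,q}(i)\le Cn^{-1/2}e^{-2(i-nq)^2/n}$ for all $q$, and $b_{n,q}(i)\ge cn^{-1/2}e^{-C(i-nq)^2/n}$ for $q\in J$.*

*Proof.* We have $b_{n,q}(i)=b_{n,i/n}(i)\,e^{-n\,\mathrm{KL}(i/n\,\|\,q)}$. The first factor is $\asymp n^{-1/2}$ by Stirling's formula. Now use $2(p-q)^2\le\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$. □

**The hard problems.** This construction also serves Thm. 5, so we give it for any $a\ge\epsilon$ with $K=K(a)\ge K_0$. Set
$$N=\min\{k,\lfloor m/K^2\rfloor\},\qquad\lambda=m/N,\qquad w=\lfloor\sqrt\lambda/K\rfloor.$$
Since $K_0\le K\le\epsilon^{-1/3}$ and $m,k\ge\epsilon^{-2}$, we have $N\ge\epsilon^{-4/3}/2$ and $K^2\le\lambda\asymp\max\{K^2,1/\rho\}$. It follows that
$$1\le w\asymp\frac{\sqrt\lambda}K,\qquad a\asymp\frac1{K^2\sqrt\lambda},\qquad Nw\asymp mKa,\qquad\frac{\epsilon m}\lambda\ge\frac{\epsilon^{-1/3}}2\ge16.\tag{5}$$

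Instances are uniform on $\{1,\dots,N\}$. On instance $j$, the classifier predicts $\{j\}$. The true label set is $\{j\}$ with probability $q_j$, and is empty otherwise. Thus $\theta_j=\lambda(\gamma-q_j)$.

Our adversaries never change the instances. Given the instances, the sample is a vector $\omega\in\{0,1\}^m$ of tags, and we call the $n_j$ tags of instance $j$ its *block*. Label $j$ is *typical* if $\lambda/2\le n_j\le2\lambda$. By Chebyshev's inequality, this has probability at least $3/4$.

**The priors.** The function $f(q)=q^\gamma(1-q)^{1-\gamma}$ has a nondegenerate maximum at $\gamma$. Hence, for $\delta>0$ below a constant $\delta_0$, the point $q^-=\gamma-\delta$ has a partner $q^+\in[\gamma+\delta/2,\gamma+2\delta]$ with $f(q^+)=f(q^-)$, and both lie in $J$. A label with precision $q^-$ is *harmful*, and one with precision $q^+$ is *useful*.

Let $\pi_\delta$ be the law on $\{q^-,q^+\}$ with mean $\gamma$. Each atom has mass at least $1/3$, and
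$$\beta:=\pi_\delta(q^-)\,\lambda(\gamma-q^-)=\pi_\delta(q^+)\,\lambda(q^+-\gamma)\asymp\lambda\delta.$$
For a given $n$, write $b^\pm=b_{n,q^\pm}$ and $Z=\gamma n-T$, and define
$$\nu_\delta(T)=\mathbb E_{q\sim\pi_\delta}[\lambda(\gamma-q)\,b_{n,q}(T)]=\beta\,(b^-(T)-b^+(T)).$$
The identity $q^T(1-q)^{n-T}=f(q)^n((1-q)/q)^Z$ shows that $b^-(T)/b^+(T)=e^{\eta Z}$ with $\eta\asymp\delta$. So $\nu_\delta(T)$ has the sign of $Z$.

Consequently, if the $q_j$ are drawn independently from any mixture of these priors, the posterior mean of $\theta_j$ has the sign of $Z_j$. By Lemma 1, $A_0$ then minimizes the average risk on clean data.

For typical $n$ and $|Z|\le2\sqrt\lambda$, we have $T/n\in J$, and Lemma 3 gives
$$b^\pm(T)\ge c\lambda^{-1/2}e^{-C\lambda\delta^2}.\tag{6}$$
If also $\delta=\lambda^{-1/2}$, this and $e^{\eta|Z|}-1\ge\eta|Z|$ give
$$\beta b^\pm(T)\ge c,\qquad|\nu_\delta(T)|\ge c|Z|/\sqrt\lambda.\tag{7}$$

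For the rest of this proof, let $a=\epsilon$ and $\delta=\lambda^{-1/2}$. Let $P^\pm$ be the law of $n$ independent Bernoulli$(q^\pm)$ bits, and let $r(n)=\beta\sum_T\min\{b^-(T),b^+(T)\}$.

**Lemma 4.** *If $U^-,U^+\subseteq\{0,1\}^n$ are disjoint, then*
$$\beta\,\big(2-P^-(U^-)-P^+(U^+)\big)\ge r(n).$$
*If $n$ is typical and the Hamming distance between the sets exceeds $w$, the left side is at least $r(n)+cw$.*

*Proof.* Start from the zero string and turn its bits to one in uniformly random order. This gives a chain $z_0,\dots,z_n$, where $z_T$ is uniform among strings with $T$ ones. The left side is therefore the expectation of
$$\sum_T\beta\big[b^-(T)\mathbb 1(z_T\notin U^-)+b^+(T)\mathbb 1(z_T\notin U^+)\big].$$
By disjointness, each term is at least the corresponding term of $r(n)$. For the second claim, we use Eq. (7) to find, on every chain, $w$ terms that are larger by at least $c$.

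Suppose that no $T$ with $\sqrt\lambda\le Z\le2\sqrt\lambda$ has $z_T\in U^-$. There are at least $w$ such values of $T$, and each has excess at least $|\nu_\delta(T)|\ge c$. The same argument applies if no $T$ with $-2\sqrt\lambda\le Z\le-\sqrt\lambda$ has $z_T\in U^+$. Otherwise, the part of the chain with $|Z|\le2\sqrt\lambda$ meets both sets. It then contains at least $w$ strings in neither set, and each has excess $\beta\max\{b^-(T),b^+(T)\}\ge c$. □

**The attack.** Draw the $q_j$ independently from $\pi_\delta$. We bound the damage on average over this prior. Since the prior does not depend on $A$, we may fix the coins of $A$.

Let $M(\omega,q)$ be the sum of $|\theta_j|$ over the harmful labels that $A$ keeps and the useful labels that it prunes, when given the tags $\omega$. By Lemma 1, the risk is $M/(sm)$ plus a function of $q$. The corresponding quantity for $A_0$ on clean data has mean $M_0=\mathbb E\sum_jr(n_j)$. Put
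$$t=\epsilon m,\qquad\alpha=K/4,\qquad W(\omega,q)=\max_{d(\omega,\omega')\le t}M(\omega',q).$$
It suffices to show that $\mathbb EW\ge M_0+cKt$.

Let $\mathcal E$ be the event that $W(\omega,q)\le M(\omega,q)+\alpha t/8$. If $\Pr(\mathcal E)\le1/2$, then
$$\mathbb EW\ge\mathbb EM+\alpha t/16\ge M_0+\alpha t/16,$$
and we are done. So assume $\Pr(\mathcal E)>1/2$. Let $\omega^*$ maximize
$$M(\omega',q)-\alpha\,d(\omega,\omega')\quad\text{subject to}\quad d(\omega,\omega')\le t/2,$$
with ties broken in a fixed order.

Fix $j$ and condition on its *environment*, which consists of the instances together with the precisions and blocks of all other labels. Let $U^\pm$ be the set of blocks of $j$ for which, when $q_j=q^\pm$, the method decides correctly on $j$ given $\omega^*$. The conditional expected contribution of $j$ to $M(\omega^*,q)$ is exactly the left side in Lemma 4.

**Separation.** Take $z\in U^-$ and $\tilde z\in U^+$. Let $(\omega,q)$ and $(\tilde\omega,\tilde q)$ be the corresponding configurations, with maximizers $\omega^*$ and $\tilde\omega^*$. Suppose that each maximizer is feasible in the other's problem. Then
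$$M(\omega^*,q)-\alpha d(\omega,\omega^*)\ge M(\tilde\omega^*,q)-\alpha d(\omega,\tilde\omega^*),$$
$$M(\tilde\omega^*,\tilde q)-\alpha d(\tilde\omega,\tilde\omega^*)\ge M(\omega^*,\tilde q)-\alpha d(\tilde\omega,\omega^*).$$
When we add these, the contributions of all other labels cancel. The decision on $j$ is correct on both left sides and wrong on both right sides. By the triangle inequality,
$$\sqrt\lambda\le\lambda(q^+-q^-)\le2\alpha\,d(z,\tilde z),\qquad\text{so}\qquad d(z,\tilde z)>w.\tag{8}$$
If $z=\tilde z$, feasibility is automatic and Eq. (8) is a contradiction. Hence $U^-$ and $U^+$ are always disjoint.

Call the environment *good* if $j$ is typical and some choice of its block and precision gives a configuration $(\bar\omega,\bar q)$ in $\mathcal E$. This has probability at least $3/4+1/2-1=1/4$.

Consider any configuration $(\omega,q)$ with a good environment. By Eq. (5), $d(\omega,\bar\omega)\le2\lambda\le t/8$. So $\bar\omega$ is feasible, and $d(\bar\omega,\omega^*)\le t$. Changing $q_j$ changes $M$ by at most $2\sqrt\lambda$. Optimality of $\omega^*$ and the definition of $\mathcal E$ now give
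$$\alpha d(\omega,\omega^*)\le M(\omega^*,q)-M(\bar\omega,q)+2\alpha\lambda\le\alpha t/8+4\sqrt\lambda+2\alpha\lambda.$$
Thus $d(\omega,\omega^*)\le t/8+3\lambda\le t/2-w$. In a good environment, the feasibility assumption therefore holds whenever $d(z,\tilde z)\le w$. By Eq. (8), the distance between $U^-$ and $U^+$ exceeds $w$.

Applying Lemma 4, summing over $j$, and using Eq. (5), we obtain
$$\mathbb EW\ge\mathbb EM(\omega^*,q)\ge M_0+cNw\ge M_0+cKt.\qquad\square$$

### A.4 Proof of Thm. 4

**Clean data.** Fix a label and condition on $n$. The two methods agree unless $n\ge K^2$, so assume this. Write $w=w(n)$, $b=b_{n,q}$ and $i_0=\lceil\gamma n\rceil-1$, and let $F$ be the distribution function of $b$. The methods $A_0$ and $A_K$ prune with probabilities $F(i_0)$ and $\mathbb EF(i_0+V)$. For $0\le v\le w$,
$$F(i_0+v)+F(i_0-v)-2F(i_0)=\sum_{l=1}^v\big(b(i_0+l)-b(i_0+1-l)\big).$$
By symmetry of $V$, the two probabilities differ by at most $w^2\max|b(i+1)-b(i)|$, where $i$ and $i+1$ lie within $w\le\sqrt n$ of $\gamma n$. We claim that for these $i$,
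$$|\gamma-q|\,|b(i+1)-b(i)|\le Cn^{-3/2}.\tag{9}$$

If $q\notin J$, both masses are at most $Ce^{-cn}$ by Lemma 3, since $n\ge K_0^2$. If $q\in J$, put $x=|i-nq|/\sqrt n$. Then $|\gamma-q|\le(x+1)/\sqrt n$, and
$$|b(i+1)-b(i)|=b(i)\,\frac{|nq-i-(1-q)|}{(i+1)(1-q)}\le\frac{C(x+1)e^{-2x^2}}n.$$
This proves Eq. (9).

Since $|\theta|=\lambda|\gamma-q|$ and $w^2\le n/K^2$, the label contributes to $sm\,\mathbb E[R_{A_K(S)}-R_{A_0(S)}]$ at most
$$\frac{C\lambda}{K^2}\,\mathbb E\big[n^{-1/2}\mathbb 1(n\ge K^2)\big]\le\frac CK\min\Big\{\frac\lambda{K^2},\frac{\sqrt\lambda}K\Big\}.$$
Here we used Jensen's inequality and the binomial bound $\mathbb E[1/(n+1)]\le1/\lambda$. Eq. (4) gives $\Delta(A_K,0)\le Ca$.

**Edited data.** Let $u$ and $u'$ be the probabilities that $A_K$ prunes the label given $S$ and $S'$, and let $d=d_j$. By Eq. (3), $|w(n')-w|\le d$. So the two noise laws are within total variation distance $2d/(2w+1)$. Shifting $Z$ by at most $d$ changes $\Pr(Z+V>0)$ by at most $d/(2w+1)$. Hence
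$$|u'-u|\le\frac{3d}{2w+1},\qquad\text{and}\qquad u'=u\ \text{ if }\ |Z|>w+2d.$$

Let $B=60KL$, and suppose that $|\theta||u'-u|>Bd$. Then $1\le d<|\theta|/B$ and $2w+1<3|\theta|/B$. Since $\sqrt n<K(2w+1)$, the following event occurs:
$$\mathcal F=\big\{|\theta|>B,\quad|Z|\le4|\theta|/B,\quad n<\theta^2/(400L^2)\big\}.$$
Thus $|\theta||u'-u|\le Bd+|\theta|\mathbb 1(\mathcal F)$ always holds, and $\mathcal F$ does not depend on $S'$. We claim that
$$|\theta|\Pr(\mathcal F)\le Ce^{-L^2}\min\{\lambda/K^2,\sqrt\lambda/K\}.$$

We may assume $|\theta|>B$. If $\theta^2\ge200L^2\lambda$, the claim follows from Eq. (2). Otherwise $\mathcal F$ implies $n<\lambda/2$, which has probability at most $e^{-\lambda/8}$ by Chernoff's bound. As $\lambda\ge|\theta|>60KL\ge60L^2$, we have $\lambda e^{-\lambda/8}\le Ce^{-L^2}/\lambda$. The claim follows because $1/\lambda\le\min\{\lambda/K^2,\sqrt\lambda/K\}$.

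By Eqs. (3) and (4), the edits add at most $120\epsilon KL+Ce^{-L^2}Ka$ to the expected risk. The second term is at most $C\epsilon K$ if $L^2=\log(ea/\epsilon)$, and at most $Ca$ if $L=K$. □

### A.5 Proof of Thm. 5

Use the hard problems of Sec. A.3. Draw the $q_j$ independently from $\frac12\pi_\delta+\frac12\pi_{\delta'}$, where $\delta=\lambda^{-1/2}$ and $\delta'=c_1L\lambda^{-1/2}$ for a small constant $c_1$. Since $L\le K\le\sqrt\lambda$, we have $\delta'\le c_1<\delta_0$.

Let $\nu=(\nu_\delta+\nu_{\delta'})/2$. It has the sign of $Z$, and inherits the lower bound on $|\nu_\delta|$ in Eq. (7). In this proof, $q^\pm$ denote the atoms of $\pi_{\delta'}$.

Condition on the instances, and let $j$ be typical. If $c_1$ is small enough, Eqs. (5) and (6) give, for $|Z|\le2\sqrt\lambda$,
$$\Pr(q_j=q^\pm,\ T_j=T)\ge\frac{ce^{-L^2}}{\sqrt\lambda}\ge\frac{c\,\epsilon}{a\sqrt\lambda}\ge\mu:=c_2\epsilon K^2,\tag{10}$$
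for a suitable constant $0<c_2\le1/16$.

**The attack.** Let $I$ be the set of $w$ counts $T$ with $Z\in[w,2w)$, and let $I'$ be the set of $w$ counts with $Z\in[-2w,-w)$. Match them into pairs $(T,T')$. Independently for each typical label, the adversary makes at most one of the following moves, based on the original count.

- If $q_j=q^-$ and $T_j=T\in I$, she may turn $T'-T$ uniformly chosen zeros of the block into ones.
- If $q_j=q^+$ and $T_j=T'\in I'$, she may turn $T'-T$ uniformly chosen ones into zeros.

She randomizes so that each of these $2w$ moves has probability exactly $\mu$, averaged over $q_j$ and the block. Eq. (10) makes this possible. We ignore her budget for now.

**Its effect.** The two moves of a pair cancel in the marginal law of the count. Given its new count and $q_j$, the block is still uniformly arranged. So the blocks remain independent and keep their marginal laws.

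It follows that, given the instances, $q_j$ and the observed count $T$ of label $j$, the method prunes $j$ with a probability $u_j(T)$ that depends neither on $q_j$ nor on whether the attack is run.

On clean data, the conditional mean of $\theta_j\mathbb 1(j\text{ pruned})$ is $\sum_T\nu(T)u_j(T)$. The attack replaces $\nu$ by $\nu-\kappa$ on $I$ and by $\nu+\kappa$ on $I'$, where
$$\kappa=\mu\lambda(q^+-q^-)\asymp\epsilon K^2L\sqrt\lambda\asymp\epsilon L/a.$$
The mean therefore drops by $\kappa(w-g_j)$, where
$$g_j=\sum_{T\in I}(1-u_j(T))+\sum_{T\in I'}u_j(T).$$

To bound $g_j$, compare $A$ with $A_0$ on clean data. For every label, the mean above falls short of that of $A_0$ by
$$\sum_T|\nu(T)|\,|u_j(T)-\mathbb 1(Z>0)|\ge0.$$
For a typical label, Eq. (7) shows that this is at least $cg_jw/\sqrt\lambda\ge cg_j/K$. Hence
$$\mathbb E\sum_{j\text{ typical}}g_j\le CKm\,\Delta(A,0)\le Nw/4,$$
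by Eq. (5), provided the constant in the hypothesis $\Delta(A,0)\le ca$ is small enough.

The expected number of typical labels is at least $3N/4$. So the attack raises the average risk of $A$ by at least
$$\frac{\kappa Nw}{2sm}\asymp\epsilon KL.$$
Before the attack, this risk was already at least that of $A_0$.

**The budget.** Given the instances, the numbers of edits on different labels are independent, and each is at most $4w$. Their sum has mean at most $8Nw^2\mu\le8c_2\epsilon m\le\epsilon m/2$. By Chernoff's bound, $w\le\lambda$ and Eq. (5), the sum exceeds $\epsilon m$ with probability at most
$$e^{-\epsilon m/(24w)}\le e^{-\epsilon^{-1/3}/48}\le\epsilon,$$
where we used $\epsilon\le K_0^{-3}$. In that event, the adversary leaves the sample unchanged. Risks lie in $[0,1]$, so this costs her at most $\epsilon$. Since $KL\ge K_0$, we conclude that $\Delta(A,\epsilon)\ge c\,\epsilon KL$. □

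### A.6 Proof of Corollary 1

Let $a_1,a_2$ be the two terms in the stated minimum, and let $a=\min\{a_1,a_2\}$. When $K(\epsilon)$ is large, so are $1/\epsilon$, $\sqrt\rho/\epsilon$ and $a/\epsilon$. The functions
$$f_1(x)=\epsilon x^{-4/3}\sqrt{\log(ex/\epsilon)},\qquad f_2(x)=\epsilon\rho^{1/4}x^{-3/2}\sqrt{\log(ex/\epsilon)}$$
decrease on $x\ge\epsilon$, and satisfy $f_1(a_1)\asymp f_2(a_2)\asymp1$. Hence $\min\{f_1(a),f_2(a)\}\asymp1$, which means that
$$\epsilon K(a)\sqrt{\log(ea/\epsilon)}\asymp a.$$
As $a/\epsilon$ is large, $K=K(a)$ exceeds both $K_0$ and $\sqrt{\log(ea/\epsilon)}$. Thus $\epsilon KL\asymp a$, and Thm. 4 gives the upper bound. For the lower bound, either $\Delta(A,\epsilon)\ge\Delta(A,0)>ca$, or Thm. 5 applies and gives $\Delta(A,\epsilon)\ge c\,\epsilon KL\asymp a$. □
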